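# The Exact Error Floor of DP-AdamW and the Price of Bias Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-AdamW and its bias-corrected variant DP-AdamW-BC are run with a fixed second-moment parameter $\beta_2$. Their convergence guarantee then contains an *error floor*, a term that no horizon or step size removes. In the guarantee of Chooi, Cong, Li and Sun, the floor on the average squared gradient norm scales as $d^2\sqrt{1-\beta_2}$. We determine its true order for both optimizers. With clipping norm $C$ and noise multiplier $\sigma$, the floor of DP-AdamW on smooth losses in high dimension is $\Theta((1-\beta_2)^2C^2/\sigma^3)$, for batch sizes $B\ge\sigma^2$ and $\beta_2$ near one. Bias correction multiplies it by $\Phi^{3/2}/(\sqrt\gamma\max\{\gamma,\Phi\sqrt{1-\beta_2}\})$, up to the trivial bound $C^2$. Here $\Phi$ is the privacy noise variance and $\gamma$ is a small stability constant. We also prove finite-time bounds that improve the stated rate $T^{-1/3+o(1)}$ to $O(T^{-1/2})$ under the same three assumptions, and we show that this exponent is optimal.

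## 1. Introduction

Private deep learning usually passes clipped and noised gradients to a standard optimizer (Abadi et al., 2016). Taking that optimizer to be AdamW (Loshchilov & Hutter, 2019) gives DP-AdamW. Subtracting the noise variance from the second-moment estimate, as proposed by Tang et al. (2023), gives DP-AdamW-BC.

Chooi et al. (2025) state convergence bounds for both methods on smooth nonconvex objectives. These bounds leave two questions open. For fixed $\beta_2$, they retain a term of order $d^2(C^2+\Phi)\sqrt{1-\beta_2}$, which exceeds the trivial bound $C^2$ already in small dimension. How large is the error really? The bounds also do not separate the two methods, although bias correction lowers accuracy in all of that paper's experiments. Does the correction have a provable cost?

We answer both questions with upper and lower bounds that match in $\beta_2$, the dimension, the batch size, the noise level and the stability constant. Privacy noise keeps the denominator of the update away from zero. The remaining systematic error is then governed by the third moment of the sampling noise. Bias correction gives up most of this protection.

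Section 2 reviews earlier work. Section 3 gives the finite-time guarantees, and Section 4 gives the exact floor. Sections 5 and 6 interpret the results. Proofs are in Appendices A and B, and open questions are in Appendix C.

## 2. Motivation and Related Work

Zhou et al. (2020) gave early guarantees for private adaptive methods. Tang et al. (2023) observed that privacy noise dominates Adam's second moment, and they adapted the analysis of Défossez et al. (2022) to this setting. That analysis has a floor proportional to $d\sqrt{1-\beta_2}$. Chooi et al. (2025), the closest work to ours, added weight decay. Since then, Liu et al. (2026) have analyzed a modified federated DP-AdamW, with an additive error proportional to the privacy noise variance. Compagnoni et al. (2026) have studied private adaptive methods through stochastic differential equations. Ganesh et al. (2025) argued that unbiased second moments can be harmful, because many corrected coordinates become negative. We quantify this harm as a worst-case optimization error.

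Without privacy, Reddi et al. (2018) showed that rare large gradients can make Adam move uphill, and our lower bound starts from that mechanism. Zhang et al. (2022) proved convergence to a neighborhood of stationarity for large $\beta_2$. Dereich and Jentzen (2024) introduced the stationary mean update, or *Adam vector field*. They studied its Taylor expansion and obtained an $O(1/B)$ bias on quadratics. Dereich et al. (2025a) tied this bias to asymmetry of the data, and Dereich et al. (2025b) developed the associated ODE limit. We use their vector field in Appendix B. To our knowledge, none of these works determines the worst-case nonconvex floor.

For AdamW, Li et al. (2025) bound the expected $\ell_1$ gradient norm by $O(\sqrt d\,T^{-1/4})$ without assuming bounded gradients. Their theorem takes $1-\beta_1\asymp T^{-1/2}$, a tuned stability constant, and weight decay $O(T^{-3/4})$. In the private setting we allow any fixed momentum, any fixed stability constant, and weight decay $O(T^{-1/2})$.

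## 3. The Optimizers and Their Theoretical Guarantees

### 3.1 The Algorithms

Let $F:\mathbb R^d\to\mathbb R$ be the objective, and let $f$ be a random loss with $\mathbb E\nabla f=\nabla F$. Step $t$ draws $B$ fresh independent copies of $f$. Clipping is inactive under Assumption 3.2 below, so the noised gradient is

$$\tilde g_t=\bar g_t+z_t,\qquad \bar g_t=\frac1B\sum_{b=1}^B\nabla f_{t,b}(\theta_{t-1}),\qquad z_t\sim\mathcal N(0,\Phi I),\qquad \Phi=\Big(\frac{\sigma C}{B}\Big)^2.$$

For $0\le\beta_1<1$ and $0<\beta_2<1$, the moment estimates are $\hat m_t=\sum_{j\le t}\alpha_{t,j}\tilde g_j$ and $\hat v_t=\sum_{j\le t}b_{t,j}\tilde g_j^2$, where

$$\alpha_{t,j}=\frac{(1-\beta_1)\beta_1^{t-j}}{1-\beta_1^t},\qquad b_{t,j}=\frac{(1-\beta_2)\beta_2^{t-j}}{1-\beta_2^t}.$$

Both optimizers update coordinatewise by

$$\theta_t=\theta_{t-1}-\eta_t(u_t+\lambda\theta_{t-1}),\qquad u_t=\hat m_t\,h(\hat v_t).$$

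They differ only in $h$. We write $\Gamma=h(\Phi)^{-2}$.

| Optimizer | $h(v)$ | $\Gamma$ |
|---|---|---|
| DP-AdamW, $\epsilon_0\ge0$ | $(v+\epsilon_0)^{-1/2}$ | $\Phi+\epsilon_0$ |
| DP-AdamW-BC, $\gamma>0$ | $\max(v-\Phi,\gamma)^{-1/2}$ | $\gamma$ |

### 3.2 Privacy Guarantees

We do not modify either optimizer. Both access the data only through $\tilde g_t$, so the composition-based guarantee of DP-SGD with the same sampler applies, as in Chooi et al. (2025). We assume throughout that $\sigma\ge1/10$. Any other positive lower bound would change only the constants.

### 3.3 Convergence Guarantees

**Assumption 3.1.** $F\ge F_*$ everywhere, and $F(\theta_0)-F_*\le\Delta$.

**Assumption 3.2.** Almost surely, $\|\nabla f(\theta)\|\le C$ for all $\theta$.

**Assumption 3.3.** $\nabla F$ is $L$-Lipschitz.

These are the three assumptions of Chooi et al. (2025). We use the next one only where we say so.

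**Assumption 3.4.** Almost surely, $\nabla f$ is $L_1$-Lipschitz.

The letters $a$ and $A$ denote small and large positive constants that depend only on $\beta_1$ and may change between occurrences. Put

$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2,\qquad M=\sqrt{C^2+\Gamma},\qquad D=\frac{C^2+d\Phi}{\Gamma}.$$

The floor is described by

$$\mathcal E(\rho,\Lambda)=\frac{M}{\sqrt\Gamma}\Big(\frac{\rho C}{B}\Big)^2\min\{k^2,k,d\},\qquad k=\frac{C^2}{B\Lambda}.$$

We begin with the case without momentum.

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold and $\beta_1=0$. Fix any $\rho\in[1-\beta_2,1]$. Let the step sizes be deterministic, with $0<\eta_t\le\eta$ for all $t$ and $\eta_t\ge\eta/2$ for $t\ge1/\rho$. If $0\le\lambda\eta T\le a\sqrt\Gamma/M$, then both optimizers satisfy*

$$\mathcal G_T\le A\Big[M\Big(\frac{\Delta}{\eta T}+\eta LD\Big)+\mathcal E(\rho,\Gamma)+M^2\lambda^2\big(\|\theta_0\|^2+\eta^2TD\big)+MC\sqrt D\,\zeta\Big],\tag{1}$$

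*where*

$$\zeta=\frac1{\rho T}+\sqrt{d\varpi},\qquad \varpi=\exp\Big(-\frac{\min(1,\Gamma/\Phi)^2}{32\rho}\Big).$$

*Remark.* Constant step sizes are admissible. So is the schedule $\eta_t\propto\sqrt{1-\beta_2^t}$ of Chooi et al., with $\rho=1-\beta_2$. The value $\epsilon_0=0$ is allowed. The contribution of $\varpi$ is smaller than $\mathcal E$ once $1/\rho$ exceeds $\max(1,\Phi/\Gamma)^2$ times a logarithm of the parameters.

Momentum adds one term.

**Theorem 3.6.** *For $0<\beta_1<1$, under the other hypotheses of Theorem 3.5, inequality (1) holds with $M^2\mathcal R$ added inside the brackets, where*

$$\mathcal R=\rho^2C^2(C^2+\Phi)^2\Gamma^{-3}\ln(2d).$$

*If Assumption 3.4 also holds, one may instead take $\mathcal R=(1+\Phi/\Gamma)^2\eta^2L_1^2D/\Gamma$.*

*Remark.* Fix all parameters except $T,\eta,\lambda,\beta_2$. Suppose $1-\beta_2\le T^{-1/4}$ and $\lambda=O(T^{-1/2})$. Take $\rho=T^{-1/4}$, and use a constant step size equal to a small multiple of $T^{-1/2}$. Then Assumptions 3.1–3.3 alone give

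$$\mathcal G_T=O(T^{-1/2})$$

for both optimizers, every $\beta_1$, and every $\epsilon_0\ge0$ or $\gamma>0$. The rate stated by Chooi et al. is $T^{-1/3+o(1)}$.

## 4. Matching Bounds

Let $W_T$ be the supremum of $\mathcal G_T$ over all problems in dimension $d$ that satisfy Assumptions 3.1–3.4 with $L_1=L$ and $\theta_0=0$. Lower bounds on $W_T$ also apply to the larger class defined by Assumptions 3.1–3.3.

### 4.1 The Exact Floor

**Theorem 4.1.** *Let $d\ge2$, $L\Delta\ge C^2$, $\rho=1-\beta_2\le a$ and $\Gamma\ge C^2e^{-a/\rho}$. For DP-AdamW-BC, assume also that $\sigma\le B$ and $\rho^5\Phi\le\gamma\le\min\{\Phi,C^2/(256B)\}$. Set*

$$\Lambda=\begin{cases}\Phi+\epsilon_0&\text{for DP-AdamW},\\ \max\{\gamma,\Phi\sqrt\rho\}&\text{for DP-AdamW-BC}.\end{cases}$$

*Use any constant step size $\eta=\eta(T)$ and weight decay $\lambda=\lambda(T)$ with $\eta\to0$, $\eta T\to\infty$ and $\lambda\eta T\to0$. Then*

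$$a\min\{C^2,\mathcal E(\rho,\Lambda)\}\le\liminf_{T\to\infty}W_T\le\limsup_{T\to\infty}W_T\le A\min\{C^2,\mathcal E(\rho,\Lambda)\}.$$

*Remark.* Suppose $\sigma^2\le B$ and $d\ge k$. Up to constants and the cap $C^2$, the floor is as follows.

| Optimizer | Floor |
|---|---|
| DP-AdamW, $\epsilon_0\le\Phi$ | $(1-\beta_2)^2\,C^2\sigma^{-3}$ |
| DP-AdamW-BC, $\gamma\ge\Phi\sqrt{1-\beta_2}$ | $(1-\beta_2)^2\,C^2\sigma^{-3}\,(\Phi/\gamma)^{3/2}$ |
| DP-AdamW-BC, $\gamma\le\Phi\sqrt{1-\beta_2}$ | $(1-\beta_2)^{3/2}\,C^2\sigma^{-3}\,(\Phi/\gamma)^{1/2}$ |

Whenever $\Lambda=\Gamma$, the floor in Theorem 4.1 is the term $\mathcal E(\rho,\Gamma)$ of the finite-time bound (1).

### 4.2 The Horizon and Weight Decay

**Proposition 4.2.** *Consider DP-AdamW with $\epsilon_0>0$, or DP-AdamW-BC. There is $a'>0$, independent of $T,\beta_2,\lambda$ and the step sizes, with the following property. Every deterministic schedule with $\eta_t\lambda\le1$ has $W_T\ge a'\min(1,\lambda)$. If moreover $\eta_t=\eta\le1$, then $W_T\ge a'T^{-1/2}$.*

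*Remark.* Thus the rate $T^{-1/2}$ is optimal for such constant step sizes, and $\lambda=O(T^{-1/2})$ is necessary to attain it. In particular, the vanishing rate stated by Chooi et al. cannot hold with $\lambda>0$ fixed.

## 5. Discussion

*First, privacy noise makes the floor dimension-free.* A coordinate reaches its full bias only when its sampling variance is comparable to $\Phi$. The total sampling variance is at most $C^2/B$, so only about $B/\sigma^2$ coordinates can do so.

*Second, bias correction has a polynomial worst-case cost.* It lowers that variance threshold from $\Phi$ to $\Lambda$, and it amplifies the affected updates by $\sqrt{\Phi/\gamma}$. The threshold stops decreasing at $\Phi\sqrt{1-\beta_2}$, the scale on which $\hat v_t$ fluctuates. For $\sigma\asymp1$ and $\gamma=(1-\beta_2)^3\Phi$, the corrected method has floor $\Theta(C^2)$ in high dimension, while the uncorrected method has floor $\Theta((1-\beta_2)^2C^2)$.

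*Third, these are worst-case statements about gradients.* They agree in direction with the experiments of Chooi et al. and Ganesh et al., but they do not identify the cause of those test accuracies. We have not optimized the constants, and we make no numerical claim for a particular $\beta_2$.

## 6. Conclusion

We have determined the worst-case error floor of DP-AdamW and DP-AdamW-BC, up to constants depending only on the momentum, in the parameter range of Theorem 4.1. We have also obtained the optimal rate in $T$. The floor of DP-AdamW is quadratic in $1-\beta_2$ and bounded uniformly in the dimension. Bias correction with a small stability constant provably raises it.

## A. Convergence Guarantees: Proofs

Write $c=C/B\le10\sqrt\Phi$ and $\nu=1+\Phi/\Gamma$. Both choices of $h$ are nonincreasing. Direct inspection gives

$$|h'|\le h^3/2,\qquad vh(v)^2\le\nu,\qquad h(v)^{-2}\le\Gamma+(v-\Phi)_+,\tag{2}$$

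$$h(v)^2\le\frac4{\Gamma+r}\quad\text{whenever } r\ge0\text{ and } v\ge\Phi-\tfrac34\Gamma+r.\tag{3}$$

Derivatives of locally Lipschitz functions are understood almost everywhere.

### A.1 Three Lemmas

**Lemma A.1.** *Let each $z_l\sim\mathcal N(0,\Phi)$ be independent of $(y_1,z_1,\dots,y_{l-1},z_{l-1},y_l)$. Let $b_l\in[0,2\rho]$ be deterministic with sum $\Sigma\le1$. Put $v=\sum b_l(y_l+z_l)^2$ and $r=\sum b_ly_l^2$. For $0<x\le\Phi$,*

$$\mathbb P(v<\Sigma\Phi+r/2-x)\le e^{-x^2/(8\rho\Phi^2)},\qquad \mathbb P(v>\Sigma\Phi+2r+x)\le e^{-x^2/(16\rho\Phi^2)}.$$

*Proof.* For fixed $y$ we have $\mathbb Ee^{s(y+z)^2}=(1-2s\Phi)^{-1/2}e^{sy^2/(1-2s\Phi)}$. Condition successively and use $\sum b_l^2\le2\rho$. For $s\ge0$ this gives

$$\mathbb Ee^{-s(v-r/2-\Sigma\Phi)}\le e^{2\rho s^2\Phi^2}\quad(4s\rho\Phi\le1),\qquad \mathbb Ee^{s(v-2r-\Sigma\Phi)}\le e^{4\rho s^2\Phi^2}\quad(8s\rho\Phi\le1).$$

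Apply Markov's inequality with $s=x/(4\rho\Phi^2)$ and $s=x/(8\rho\Phi^2)$, respectively. ∎

At a fixed parameter, one coordinate of the noised gradient has the form

$$Y=G+\xi+z.\tag{4}$$

Here $G$ is a constant, $\xi$ is a sum of independent centered variables bounded by $2c$, and $z\sim\mathcal N(0,\Phi)$ is independent of $\xi$. Put $s^2=\mathbb E\xi^2$, $\bar s^2=G^2+s^2$ and $\tau^2=s^2+\Phi$. Let $Y^*\sim\mathcal N(G,\tau^2)$.

**Lemma A.2.** *If $\chi$ is locally Lipschitz and $|\chi'(y)|\le K(1+(y-G)^4/\tau^4)$, then $|\mathbb E\chi(Y)-\mathbb E\chi(Y^*)|\le AKcs^2/\tau^2$.*

*Proof.* We use Stein's leave-one-out argument (see Chen et al., 2011). Let $\phi(x)=\chi(G+\tau x)-\mathbb E\chi(Y^*)$. The equation $\psi'-x\psi=\phi$ has the solution

$$\psi(x)=-\int_0^\infty\phi(x+y)e^{-xy-y^2/2}dy=\int_0^\infty\phi(x-y)e^{xy-y^2/2}dy.$$

Use the first form for $x\ge0$ and the second for $x\le0$ to get $|\psi|\le AK\tau(1+|x|^5)$. The equation then gives $|\psi''|\le AK\tau(1+|x|^7)$.

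Write $W=(Y-G)/\tau=z/\tau+\sum_bX_b$, where $|X_b|\le2c/\tau\le20$. Gaussian integration by parts yields

$$\mathbb E\phi(W)=\sum_b\big(\mathbb EX_b^2\,\mathbb E\psi'(W)-\mathbb E[X_b\psi(W)]\big).$$

Bernstein's inequality gives $\mathbb E|W-X_b|^7\le A$. By Taylor expansion about $W-X_b$, both terms of the $b$th summand lie within $AKc\,\mathbb EX_b^2$ of $\mathbb EX_b^2\,\mathbb E\psi'(W-X_b)$. Finally, $\sum_b\mathbb EX_b^2=s^2/\tau^2$. ∎

**Lemma A.3.** *Let $H:[0,\infty)\to(0,\infty)$ be nonincreasing and $\ell$-Lipschitz, and let $b>0$. Then $\mathbb E[YH(bY^2)]=\kappa G+e$, where*

$$\tfrac12H\big(6b(\bar s^2+\Phi)\big)\le\kappa\le H(0),\qquad |e|\le Acb\ell\bar s^2.$$

*If $s=0$, then $e=0$. If $H(0)\le K$ and $y|H'(y)|\le K$ for all $y$, then also $|e|\le AcK$.*

*Proof.* Let $\varphi$ be the density of $Y^*$. For $G\ne0$, the function $y(\varphi(y)-\varphi(-y))/G$ is a probability density on $(0,\infty)$ with second moment $G^2+3\tau^2$. Let $\kappa$ be the mean of $H(by^2)$ under this density. Then $\mathbb E[Y^*H(bY^{*2})]=\kappa G$, and Markov's inequality gives the lower bound on $\kappa$. For $G=0$, take $\kappa=H(0)$.

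It follows that $e=\mathbb E\chi(Y)-\mathbb E\chi(Y^*)$ with $\chi(y)=y(H(by^2)-H(0))$. Since $|\chi'(y)|\le3b\ell y^2$, Lemma A.2 gives

$$|e|\le Acb\ell(G^2+\tau^2)s^2/\tau^2\le Acb\ell\bar s^2.$$

For the last assertion, use $|\chi'|\le3K$ instead. ∎

### A.2 Proof of Theorems 3.5 and 3.6

We treat both theorems together, with $\mathcal R=0$ when $\beta_1=0$. As in Défossez et al. (2022), we unroll the momentum and pair each stochastic gradient with the true gradient at the time it was drawn.

Write $G_t=\nabla F(\theta_{t-1})$, $\xi_t=\bar g_t-G_t$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $\mathbb E_t$ condition on the first $t$ steps, and put $\bar s_t^2=\mathbb E_{t-1}\bar g_t^2$. Scalar operations and indicators are coordinatewise, and $\sum_i$ sums over coordinates.

**Step 0: reductions.** We always have $\mathcal G_T\le C^2\le MC\sqrt D$. After enlarging the final constant, we may therefore assume

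$$\rho\le a\min(1,\Gamma/\Phi)^2,\qquad t_0:=\lceil1/\rho\rceil\le T,\qquad \lambda\|\theta_0\|\le C/M\le\sqrt D,$$

with $a$ as small as needed. In particular, $\rho\Phi\le\Gamma/8$, $\rho c^2\le\Gamma$ and $1-2\rho\ge\max(\beta_1,1/2)$. We also use $C^2\le\Gamma D$ and $c^2d\le100\Gamma D$.

Put $\rho_t=b_{t,t}$. Then $\rho_t\le1-\beta_2+1/t$, so $\rho_t\le2\rho$ for $t\ge t_0$. Moreover,

$$b_{t,j}=\rho_t\beta_2^{t-j}=\rho_j\prod_{l=j+1}^t(1-\rho_l).$$

For a pair $j\le t$, write $n=t-j$, and let $\vartheta=(1-2\rho)^{-1/2}$. Since $\alpha_{t,j}\vartheta^n\le\beta_1^{n/2}$, this product remains summable in $n$ after multiplication by any polynomial.

**Step 1: size of a step.** Fix $j\le t$. For $l\le j$ let $\bar g'_l=\bar g_l$. For $l>j$ let $\bar g'_l$ be the gradient of batch $l$ evaluated at $\theta_{j-1}$. Define

$$w=\sum_{l\le t,\ l\ne j}b_{t,l}(\bar g_l'+z_l)^2,\quad v'=w+b_{t,j}\tilde g_j^2,\quad U=\tilde g_jh(\hat v_t),\quad U'=\tilde g_jh(v').$$

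We add subscripts $t,j$ when needed, so that $u_t=\sum_j\alpha_{t,j}U_{t,j}$. Given the first $j-1$ steps, $w$ is independent of $\tilde g_j$.

Let $h_*=\max\{h(\hat v_t),h(v')\}$ and $\Xi=\{h_*^2\le4/\Gamma\}$. The event $\Xi$ is certain except for DP-AdamW with $\epsilon_0<\Phi$. In that case $d\le2D$ and $U^2,U'^2\le1/b_{t,j}$. Lemma A.1, with $\rho_t/2$ in place of $\rho$ and $x=3\Phi/4$, then gives $\mathbb P(\Xi^c)\le2e^{-1/(8\rho_t)}$. Hence, in all cases,

$$\|U1_{\Xi^c}\|_{L^2}^2+\|U'1_{\Xi^c}\|_{L^2}^2\le A\vartheta^{2n}De^{-1/(16\rho_t)}.\tag{5}$$

For $t\ge t_0$ the exponential is at most $\varpi$.

Since $\mathbb E\|\tilde g_j\|^2\le\Gamma D$, we obtain $\|U\|_{L^2},\|U'\|_{L^2}\le A\vartheta^n\sqrt D$. Thus $\|u_t\|_{L^2}\le A\sqrt D$. Using $\lambda\eta T\le1$,

$$\lambda\|\theta_t\|_{L^2}\le A\sqrt D,\qquad \|\theta_t-\theta_j\|_{L^2}\le An\eta\sqrt D,\qquad \|G_t-G_j\|_{L^2}\le AnL\eta\sqrt D.\tag{6}$$

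**Step 2: replacing $U$ by $U'$.** For $j\ge t_0$ we claim that

$$\|(U-U')1_\Xi\|_{L^2}\le An^{3/2}\vartheta^n\sqrt{\mathcal R}.\tag{7}$$

If $\beta_1=0$, only $n=0$ is needed, and there $U=U'$. Otherwise, (2) gives on $\Xi$

$$|U-U'|\le A\rho\Gamma^{-3/2}|\tilde g_j|\sum_{l=j+1}^t|\bar g_l-\bar g_l'|(C+|z_l|).$$

Here $z_l$ is independent of $(\tilde g_j,\bar g_l,\bar g_l')$. Also $\|\bar g_l-\bar g'_l\|\le2C$ and $\mathbb E\|\tilde g_j\|_\infty^2\le A(C^2+\Phi)\ln(2d)$. This proves (7) for the first choice of $\mathcal R$.

Alternatively, (2) gives $|h(\hat v_t)-h(v')|\le\sqrt\nu h_*^2|\sqrt{\hat v_t}-\sqrt{v'}|$ and $|\tilde g_j|h_*\le\sqrt{\nu/b_{t,j}}$. By the triangle inequality in weighted $\ell_2$,

$$|U-U'|\le\nu h_*\vartheta^n\Big(\sum_{l=j+1}^t(\bar g_l-\bar g'_l)^2\Big)^{1/2}.$$

Assumption 3.4 and (6) now prove (7) for the second choice.

**Step 3: the conditional mean.** Define $x_j=\sum_{l<j}b_{j,l}\bar g_l^2$ and

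$$P_j=(\Gamma+x_j)^{-1/2},\quad p_j=(\Gamma+x_j+\rho_j\bar g_j^2)^{-1/2},\quad \bar p_j=(\Gamma+x_j+\rho_j\bar s_j^2)^{-1/2}.$$

All three lie in $[1/M,\Gamma^{-1/2}]$. Put $\delta_j=P_j-p_j$ and $\bar\delta_j=P_j-\bar p_j$. We will use

$$\frac{X}{2(1+X)}\le1-(1+X)^{-1/2}\le\frac X{1+X}\qquad(X\ge0).\tag{8}$$

Let $t_0\le j\le t$ and $\omega=b_{t,j}/\rho_j\in[\vartheta^{-2n},1]$. Note that $\sum_{l<j}b_{t,l}\bar g_l^2=\omega x_j$. Let $\Omega$ be the event that $w\ge\Phi-\frac34\Gamma+\omega x_j/2$ and, if $t=j$, also $w\le\Phi+\Gamma+2x_j$. Lemma A.1, with $x=\min(\Gamma,\Phi)/2$ and $x=\min(\Gamma,\Phi)$ respectively, gives $\mathbb P(\Omega^c)\le2\varpi$. Conditional independence of $w$ and $\tilde g_j$, together with (5), gives

$$\|U'1_{\Omega^c}\|_{L^2}\le A\vartheta^n\sqrt{Dd\varpi}.\tag{9}$$

On $\Omega$, inequality (3) shows that $H=h(w+\cdot)$ satisfies $H(y)^2\le8/(\Gamma+\omega x_j+y)$. Condition on $w$ and the first $j-1$ steps. Lemma A.3 applies with $b=\omega\rho_j$, $\ell=A\omega^{-3/2}P_j^3$ and $K=A\omega^{-1/2}P_j$. Its error term is at most $Ac\vartheta^nP_j\min(1,\rho_j\bar s_j^2P_j^2)$. Averaging over $w$ and using (8), we get

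$$U'_{t,j}1_\Omega=\kappa_{t,j}G_j+e_{t,j}+N_{t,j},\qquad \mathbb E_{j-1}N_{t,j}=0,\tag{10}$$

where

$$0\le\kappa_{t,j}\le2\Gamma^{-1/2},\qquad \kappa_{j,j}\ge\tfrac15\bar p_j\,\mathbb E_{j-1}1_\Omega,\qquad |e_{t,j}|\le Ac\vartheta^n\bar\delta_j.$$

The lower bound holds because, for $t=j$, (2) gives $H(6\rho_j(\bar s_j^2+\Phi))^{-2}\le6\bar p_j^{-2}$ on $\Omega$.

We can now decompose the update as

$$u_t=\sum_{j=t_0}^t\alpha_{t,j}U'_{t,j}1_\Omega+r_t+r_t',\qquad \|r_t\|_{L^2}\le A\sqrt{\mathcal R},\qquad \sum_{t\le T}\|r'_t\|_{L^2}\le AT\zeta\sqrt D.\tag{11}$$

Here $r_t$ collects the terms in (7) and vanishes for $t<t_0$. The remainder $r_t'$ collects the terms with $j<t_0$ and those bounded by (5) and (9).

**Step 4: summing the bias.** With $j$ running from $t_0$ to $T$, set $\pi_j=x_jP_j^2\le\min(1,x_j/\Gamma)$ and

$$Q=\sum_{j,i}\mathbb E[\bar p_jG_j^2],\qquad J=c^2\sum_{j,i}\rho_j^2\,\mathbb E[\bar p_j\pi_j^2],\qquad S=c\sum_{j,i}\mathbb E[|G_j|\bar\delta_j].$$

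**Claim.** $S\le A(\sqrt{QJ}+C\sqrt D+TL\eta D)$ and $J\le A(\rho Q+TL\eta D+T\mathcal E(\rho,\Gamma)/M)$.

*Proof.* Expanding the fourth moment gives $\mathbb E_{j-1}\bar g_j^4\le A\bar s_j^2(\bar s_j^2+c^2)$. Let $X=\rho_j\bar g_j^2P_j^2$ and $y=\mathbb E_{j-1}X$. Then $\mathbb E_{j-1}X^2\le Ay(1+y)$, so Cauchy–Schwarz gives $\mathbb E_{j-1}[X/(1+X)]\ge ay/(1+y)$. Next, $p_{j-1}^{-2}=\Gamma+x_j/(1-\rho_j)$, so $P_j-p_{j-1}\le\rho_jP_j\pi_j$. Together with (8), these facts yield

$$\bar\delta_j\le A\,\mathbb E_{j-1}\delta_j,\qquad \delta_j\le\rho_jP_j\pi_j+(p_{j-1}-p_j).\tag{12}$$

Multiply by $c|G_j|$, write $P_j=\bar p_j+\bar\delta_j$, and sum the last term by parts. By Cauchy–Schwarz and (6),

$$S\le A\big[\sqrt{QJ}+\rho S+c\sqrt{d/\Gamma}\,(C+TL\eta\sqrt D)\big].$$

Absorbing $A\rho S$ proves the first bound.

For the second, let $x_j'=\sum_{l<j}b_{j,l}(G_l-G_j)^2$ and $x_j''=\sum_{l<j}b_{j,l}\xi_l^2$. Then $x_j\le3(G_j^2+x'_j+x''_j)$, and therefore

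$$\pi_j^2\le A\Big[G_j^2/\Gamma+\sqrt{x_j'/\Gamma}+\min(1,x_j''/\Gamma)^2\Big].$$

The first term contributes at most $A\rho Q$ to $J$.

For the second term, $\sum_lb_{j,l}(j-l)^2\le A\rho_j\min\{j,(1-\beta_2)^{-1}\}^3\le A\rho_j^{-2}$. Hence (6) gives $\sum_i\mathbb E\sqrt{x_j'}\le AL\eta\sqrt{dD}/\rho_j$, and the contribution is at most $ATL\eta D$.

For the third term, $\mathbb E\|\xi_l\|^2\le C^2/B$ and $\mathbb E\|\xi_l\|^4\le AC^4/B^2$. Since $\min(1,y)^2\le\min(1,y,y^2)$, Jensen's inequality gives

$$\sum_i\mathbb E\min(1,x_j''/\Gamma)^2\le A\min(d,k,k^2),\qquad k=C^2/(B\Gamma).$$

This contributes at most $AT\mathcal E(\rho,\Gamma)/M$. ∎

**Step 5: weight decay.** The iterate $\theta_t$ is a linear combination of $\theta_0,u_1,\dots,u_t$. The coefficients are deterministic, with absolute value at most $1$ for $\theta_0$ and at most $\eta$ for each $u_l$. Substitute (10) and (11), and bound each part in $L^2$.

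- The terms $\kappa G$ contribute at most $A\eta\sqrt{TMQ/\Gamma}$, since $\sum_{j\ge t_0}\|G_j\|_{L^2}\le\sqrt{TMQ}$.
- For a fixed lag $n$, the terms $N_{j+n,j}$ and $N_{j'+n,j'}$ are orthogonal when $|j-j'|>n$. Summing over lags, they contribute at most $A\eta\sqrt{TD}$.
- For the terms $e$, put $\Sigma=\sum_j\mathbb E_{j-1}\delta_j$. Expanding the square gives $\mathbb E\Sigma^2\le2\mathbb E[\Sigma\sum_j\delta_j]$, so $\|\Sigma\|_{L^2}\le2\|\sum_j\delta_j\|_{L^2}$. By (12), $\sum_j\delta_j\le\Gamma^{-1/2}(1+\sum_j\rho_j\pi_j)$. These terms thus contribute at most $A\eta(\sqrt D+\sqrt{TMJ/\Gamma})$.

Consequently,

$$\|\theta_t\|_{L^2}\le\|\theta_0\|+A\eta\Big[\sqrt{TM(Q+J)/\Gamma}+\sqrt{TD}+T\sqrt{\mathcal R}+T\zeta\sqrt D\Big].$$

Put $\varepsilon=\lambda\eta TM/\sqrt\Gamma$ and $Z=\lambda\|\theta_0\|+\lambda\eta\sqrt{TD}+\sqrt{\mathcal R}$. Use (6) for $t<t_0$, and use $\sum_{t\ge t_0}\|G_t\|_{L^2}\le\min(\sqrt{TMQ},TC)$ for the remaining steps. This gives

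$$\lambda\sum_t\mathbb E|\langle G_t,\theta_{t-1}\rangle|\le A\big[\varepsilon(Q+J)+Z\sqrt{TMQ}+TC\zeta\sqrt D\big].\tag{13}$$

**Step 6: descent.** Smoothness and (6) give

$$\sum_t\eta_t\,\mathbb E\langle G_t,u_t+\lambda\theta_{t-1}\rangle\le\Delta+ATL\eta^2D.$$

Insert (11), and replace $G_t$ by $G_j$ in the $(t,j)$ term. By (6), the total cost is at most $ATL\eta^2D$.

Now apply (10). The terms $N$ have mean zero, and the terms $e$ cost at most $A\eta S$. The terms $\kappa G_j^2$ are nonnegative. Those with $t=j$ sum to at least

$$\frac{(1-\beta_1)\eta}{10}\Big(Q-TC^2\Gamma^{-1/2}\min(1,2d\varpi)\Big).$$

Combining this with (13) and the bound on $S$,

$$Q\le A\Big[\Delta/\eta+TL\eta D+\sqrt{QJ}+\varepsilon(Q+J)+Z\sqrt{TMQ}+TC\zeta\sqrt D\Big].$$

Substitute the bound on $J$ and apply Young's inequality. For small enough $\rho$ and $\varepsilon$, every multiple of $Q$ on the right is absorbed, leaving

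$$Q\le A\big[\Delta/\eta+TL\eta D+T\mathcal E(\rho,\Gamma)/M+TMZ^2+TC\zeta\sqrt D\big].$$

Both theorems follow from $T\mathcal G_T\le MQ+t_0C^2$. ∎

## B. Matching Bounds: Proofs

Sections B.1–B.3 assume the hypotheses of Theorem 4.1 and write $\mathcal E=\mathcal E(\rho,\Lambda)$.

### B.1 The Stationary Update

Let $Y_0,Y_1,\dots$ be independent copies of (4), with $\bar s\le C$. Put $b_j=\rho\beta_2^j$, $V_j=\sum_{l\ne j}b_lY_l^2$ and $H_j(y)=\mathbb Eh(V_j+y)$. The stationary mean update is

$$\mathcal U=\sum_{j\ge0}(1-\beta_1)\beta_1^j\,\mathbb E[YH_j(b_jY^2)].$$

Applying this to each coordinate at a fixed $\theta$ defines the vector field $\mathcal U(\theta)$. The estimates below are uniform in $j$, so we drop that index from $V$ and $H$.

Set $R=\Lambda+\bar s^2$ and $\Lambda_0=\Phi\sqrt\rho\le\Lambda$. We have $\mathbb EV=(1-b_j)(\Phi+\bar s^2)$ and $\sum_lb_l^2\,\mathbb EY^4\le A\rho(\Phi+\bar s^2)^2$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives

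$$\mathbb P(V\le\mathbb EV-x)\le\exp\Big(-\frac{x^2}{2\sum_lb_l^2\,\mathbb EY^4}\Big).$$

Taking $x=\bar s^2/2$, we obtain for an absolute constant $a_1>0$

$$\mathbb P(V<\Phi+R/8)\le\exp\big(-a_1\min(1,\bar s^2/\Phi)^2/\rho\big)\qquad\text{if }\bar s^2\ge\Lambda.\tag{14}$$

At least $1/(4\rho)$ weights in $V$ are at least $\rho/2$. Conditioning on the sampling noise and integrating the Gaussians gives

$$\mathbb Ee^{-tV}\le(1+t\rho\Phi)^{-1/(8\rho)}\le(1+t\Phi/32)^{-4}\qquad(t\ge0),$$

$$|\mathbb Ee^{\mathrm itV}|\le(1+t^2\rho^2\Phi^2)^{-1/(16\rho)}\le(1+t^2\Lambda_0^2/96)^{-6}.\tag{15}$$

The first bound implies $\mathbb EV^{-3}\le A\Phi^{-3}$. By Fourier inversion, the second controls the density $\varphi$ of $V$. For both optimizers,

$$\mathbb Eh(V)^6\le A\Gamma^{-3},\qquad \|\varphi^{(m)}\|_\infty\le A\Lambda_0^{-m-1}\quad(0\le m\le10).\tag{16}$$

If $\bar s^2\ge\max(\Lambda,\Phi/16)$, then

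$$\mathbb Eh(V)^3\le AR^{-3/2}.\tag{17}$$

Indeed, $h(V)^2\le8/R$ outside the event in (14). On that event, use Cauchy–Schwarz, (16), $\Gamma\ge C^2e^{-a/\rho}$ and $R\le2C^2$. For DP-AdamW, (17) holds for every $\bar s$, because (16) covers $\bar s^2<\Lambda=\Gamma$.

**Lemma B.1.** *The Lipschitz constant $\ell$ of $H$ on $[0,\infty)$ satisfies*

$$\rho(\Phi+\bar s^2)\ell\le A\rho^{1/4}H(0),\qquad \ell^2\le AH(0)\Gamma^{-1/2}R^{-2}.\tag{18}$$

*Moreover, $aR^{-1/2}\le H(0)\le A\Gamma^{-1/2}$.*

*Proof.* The upper bound on $H(0)$ follows from (16). The lower bound follows from (2), Jensen's inequality, and $\mathbb E(V-\Phi)_+\le\bar s^2+\sqrt{\operatorname{Var}V}\le AR$.

Any contribution to $\ell$ of size at most $AR^{-3/2}$ therefore satisfies (18). Since $\ell\le\mathbb Eh(V)^3/2$, inequality (17) leaves only DP-AdamW-BC with $\bar s^2\le\Phi$.

In that case write $h=\min\{h,(R/8)^{-1/2}\}+h_1$. The first summand is $AR^{-3/2}$-Lipschitz. The function $h_1$ is nonnegative, nonincreasing and at most $\gamma^{-1/2}$, and it vanishes above $\Phi+R/8$. It is identically zero unless $R>8\gamma$, which we now assume.

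Let $\tilde H(y)=\mathbb Eh_1(V+y)$ and $\varepsilon=\sqrt\gamma\,\tilde H(0)$. Then

$$\varepsilon\le\min\{\sqrt\gamma H(0),\ \mathbb P(V<\Phi+R/8)\}.$$

One integration by parts and (16) give $\|\tilde H^{(10)}\|_\infty\le A\gamma^{-1/2}\Lambda_0^{-10}$. The Landau–Kolmogorov inequality on $[0,\infty)$ states that $\|g'\|_\infty\le A\|g\|_\infty^{9/10}\|g^{(10)}\|_\infty^{1/10}$. Hence

$$\ell_1:=\|\tilde H'\|_\infty\le A\gamma^{-1/2}\varepsilon^{9/10}/\Lambda_0.$$

Since $R\le2\Phi$ and $\gamma\ge\rho^5\Phi$, we have $\sqrt\gamma H(0)\ge a\rho^{5/2}$. Therefore

$$\rho\Phi\ell_1\le A\sqrt\rho\,H(0)(\sqrt\gamma H(0))^{-1/10}\le A\rho^{1/4}H(0).$$

Also $\ell_1^2\le A\gamma^{-1/2}H(0)\varepsilon^{4/5}\Lambda_0^{-2}$, so it remains to show $\varepsilon^{4/5}\le A\Lambda_0^2/R^2$. If $\bar s^2\ge\Lambda$, this follows from (14), which gives $\varepsilon\le\exp(-a_1R^2/(4\Lambda_0^2))$. Otherwise $8\gamma<R<2\Lambda$, which forces $\Lambda=\Lambda_0$, and $\varepsilon\le1$ suffices. ∎

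**Lemma B.2.** *Uniformly over problems with $\theta_0=0$ that satisfy Assumptions 3.2 and 3.4 with $L_1=L$, the updates $u_t$ are bounded, $\max_t\lambda\|\theta_t\|\to0$, and*

$$\lim_{n\to\infty}\limsup_{T\to\infty}\max_{n\le t\le T}\mathbb E\|\mathbb E_{t-n}u_t-\mathcal U(\theta_{t-n})\|=0.$$

*Proof.* Constants in this proof may depend on all the fixed parameters. By (2), $|u_t|\le\sum_{n\ge0}\beta_1^n\sqrt{\nu/(\rho\beta_2^n)}<\infty$. Thus $\lambda\|\theta_t\|=O(\lambda\eta T)$, and each step has length $O(\eta)$.

Form stationary averages $m^*,v^*$ from gradients evaluated at $\theta_{t-n}$. Use the actual batches and noises for the last $n$ steps, and fresh copies for the infinite past. Then $\mathbb E_{t-n}[m^*h(v^*)]=\mathcal U(\theta_{t-n})$. Assumption 3.4 gives

$$\mathbb E\|\hat m_t-m^*\|+\mathbb E\|\hat v_t-v^*\|=O(n\eta+\beta_2^n).$$

The variables $m^*$, $v^*$ and $1/v^*$ are uniformly bounded in $L^1$. The map $(m,v)\mapsto mh(v)$ is uniformly continuous on compact subsets of $\{v>0\}$. Hence $u_t-m^*h(v^*)$ tends to zero in probability in the stated double limit. Both updates are bounded, so the convergence also holds in $L^1$. ∎

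### B.2 Proof of Theorem 4.1: Upper Bound

Apply Lemma A.3 with $b=b_j\le\rho$. By (18), $\kappa\ge H(0)/4$. Also

$$|Ge|\le Ac\rho\ell|G|s^2+Ac\rho\ell|G|^3.$$

Since $c|G|\le5(\Phi+\bar s^2)$, inequality (18) bounds the second term by $H(0)G^2/16$ for small $\rho$. The first term is at most $H(0)G^2/16+Ac^2\rho^2s^4\ell^2/H(0)$. Lemma B.1 and $R\le2M^2$ now give

$$G\,\mathcal U\ge aG^2/M-Ac^2\rho^2\Gamma^{-1/2}\min(1,s^2/\Lambda)^2.$$

The coordinate variances sum to at most $C^2/B=k\Lambda$. Hence, at every $\theta$,

$$M\langle\nabla F(\theta),\mathcal U(\theta)\rangle\ge a\|\nabla F(\theta)\|^2-A\mathcal E.\tag{19}$$

Smoothness and Lemma B.2 give $T^{-1}\sum_t\mathbb E\langle\nabla F(\theta_{t-1}),u_t\rangle\le\Delta/(\eta T)+o(1)$, uniformly over the problems. Replace $\nabla F(\theta_{t-1})$ by $\nabla F(\theta_{t-n})$ at cost $O(n\eta+n/T)$. Condition on step $t-n$, and apply Lemma B.2 and (19). Letting $T\to\infty$ and then $n\to\infty$ proves $\limsup W_T\le A\mathcal E$. The bound $W_T\le C^2$ is trivial. ∎

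### B.3 Proof of Theorem 4.1: Lower Bound

We use skewed noise to drive many coordinates slowly uphill. One further coordinate then loses part of the accumulated height on a steep slope.

**Step 1: the noise.** Let $q=\min(1/4,64/k)$ and $N=\min(d-1,\lfloor1/q\rfloor)$. Let $\mathbf b$ equal each basis vector $e_1,\dots,e_N$ with probability $q$, and zero otherwise. Set

$$X=\frac C4\Big(\mathbf b-q\sum_{i\le N}e_i\Big),\qquad f(\theta)=F(\theta)+\langle X,\theta\rangle.$$

Then $\mathbb EX=0$ and $\|X\|\le C/2$. In each of the first $N$ coordinates, $\xi=\frac c4(\mathrm{Bin}(B,q)-Bq)$. Thus

$$s^2=k\Lambda q(1-q)/16\le4\Lambda,\qquad \mathbb E\xi^3\ge cs^2/8,\qquad Ns^4/\Lambda^2\ge a\min(k^2,k,d).$$

If $k\ge256$, then also $s^2\ge3\Lambda$.

Give these coordinates the slope $G=a_0\rho cs^2/\Lambda$, where $a_0$ is a small constant. Since $c^2\le100\Phi$, $\Lambda\ge\Phi\sqrt\rho$ and $Ns^2\le C^2$, we have $G^2\le\Lambda$ and $NG^2\le C^2/16$.

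**Step 2: these coordinates move uphill.** We first show that

$$-H'(0)\ge\frac a{\sqrt\Gamma\Lambda},\qquad \rho\tau^2\|H''\|_\infty\le\frac{A\sqrt\rho}{\sqrt\Gamma\Lambda}.\tag{20}$$

For DP-AdamW, $\mathbb EV+\epsilon_0\le6\Gamma$ and $\tau^2\le5\Gamma$. The first bound follows from Jensen's inequality and the second from (16).

For DP-AdamW-BC, $\tau^2\le5\Phi$. The total variations of $h$ and $h'$ are at most $\gamma^{-1/2}$ and $\gamma^{-3/2}$. Hence

$$\|H''\|_\infty\le\min\{\gamma^{-1/2}\|\varphi'\|_\infty,\ \gamma^{-3/2}\|\varphi\|_\infty\}\le\frac A{\sqrt\gamma\Lambda\Lambda_0},$$

which is the second bound.

For the first bound we need a local limit estimate. Since $\operatorname{Var}(Y^2)\ge2\Phi^2$ and $\mathbb EY^6\le A\Phi^3$, the sum $V$ has standard deviation comparable to $\Lambda_0$ and Lyapunov ratio $O(\sqrt\rho)$. Along any sequence of admissible parameters with $\rho\to0$, its standardized characteristic function therefore converges to the Gaussian one. By (15) and dominated convergence, the standardized density converges uniformly. So for $\rho$ below an absolute constant, $\varphi\ge a/\Lambda_0$ within distance $5\Lambda_0$ of $\mathbb EV$.

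Now $\mathbb EV-\Phi\in[s^2-\Lambda,5\Lambda]$, and

$$-H'(0)=\frac12\int_\gamma^\infty x^{-3/2}\varphi(\Phi+x)\,dx.$$

If $\gamma\le\Lambda_0$, integrate over $[\gamma,2\gamma]$. If $\gamma>\Lambda_0$, then $k\ge256$ and $\mathbb EV-\Phi\in[2\gamma,5\gamma]$. In that case, integrate over the interval of length $\Lambda_0$ that starts at $\mathbb EV-\Phi$. Either way we obtain (20).

Let $\psi(y)=yH(b_jy^2)$. Since $\psi'\le H(0)$, we have $\mathbb E\psi(Y)\le A\Gamma^{-1/2}G+\mathbb E\psi(\xi+z)$. The function

$$\chi(y)=\psi(y)-H(0)y-b_jH'(0)y^3$$

is odd and satisfies $|\chi'(y)|\le Ab_j^2\|H''\|_\infty y^4$. Apply Lemma A.2 to the centered variable $\xi+z$. For small $\rho$, (20) gives

$$\mathbb E\psi(\xi+z)\le b_jH'(0)\mathbb E\xi^3+Ab_j^2\|H''\|_\infty\tau^2cs^2\le-\frac{ab_jcs^2}{\sqrt\Gamma\Lambda}.$$

Average over $j$, and then choose $a_0$ small. We obtain $\mathcal U\le-G/\sqrt\Gamma$. The total rate of ascent is therefore

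$$\mu:=-NG\,\mathcal U\ge NG^2/\sqrt\Gamma\ge a\mathcal E/M.\tag{21}$$

**Step 3: the steep coordinate.** Let $\mathcal U_0(g)$ be the stationary update for the input $g+z$. It is odd and continuous, and Lemma A.3 shows that it is positive for $g>0$. For $g_1=C/4$, inequality (17) applies. With Lemma A.3 it gives $\mathcal U_0(g_1)\le Ag_1/M$.

Choose $g_0\in(0,g_1]$ with $g_0\mathcal U_0(g_0)\le\mu/8$, and put

$$p=\min\Big\{\frac12,\frac{\mu}{8g_1\mathcal U_0(g_1)}\Big\},\qquad y_1=(1-p)\mathcal U_0(g_0).$$

Define $\Psi$ by $\Psi(0)=0$, with $-\Psi'$ equal to $g_0$ below $y_1$, equal to $g_1$ above $y_1+\varepsilon$, and affine in between. The equation

$$\dot y=\mathcal U_0(-\Psi'(y)),\qquad y(0)=0,$$

has a unique solution, because its right side is continuous, positive and bounded. The solution reaches $y_1$ at time $1-p$. Take $\varepsilon$ so small that $g_1\varepsilon\le\mu/16$ and crossing $[y_1,y_1+\varepsilon]$ takes time at most $p/2$. Then

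$$\mu x+\Psi(y(x))\ge\mu x/4\qquad(0\le x\le1).\tag{22}$$

Indeed, the left side is at least $7\mu x/8$ up to time $1-p$. Afterwards it is at least $7\mu/16-\mu/16-\mu/8$.

**Step 4: the objective.** Set

$$Z(\theta)=G\sum_{i\le N}\theta^{(i)}+\eta T\,\Psi\big(\theta^{(d)}/(\eta T)\big),\qquad F=S\circ Z.$$

Here $S(0)=0$, and $S'$ equals $0$ below $-\Delta$, equals $1$ above $-\Delta/2$, and is affine in between. Then $F(0)-F_*\le\Delta$ and $\|\nabla F\|\le\|\nabla Z\|\le C/2$. The Lipschitz constant of $\nabla F$ is at most $C^2/(2\Delta)+O(1/(\eta T))$, which is at most $L$ for large $T$. The problem is therefore admissible.

First run the optimizer on $Z$ in place of $F$. Lemma B.2 applies, since it does not require a lower bound on the objective. The bounded variables $u_t-\mathbb E_{t-n}u_t$ are orthogonal at time distances of at least $n$. Hence, for every $x\in[0,1]$,

$$\frac1T\sum_{t\le xT}\big(u_t-\mathcal U(\theta_t)\big)\longrightarrow0\quad\text{in }L^1.$$

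The interpolated paths $x\mapsto\theta_{xT}/(\eta T)$ are uniformly Lipschitz. By the last display, in every subsequential limit the first $N$ coordinates have constant velocity $-\mathcal U$ and the last coordinate is $y(x)$. Thus $Z(\theta_{xT})/(\eta T)$ converges to the left side of (22), uniformly in $x$ and in probability. With probability tending to one, $Z(\theta_t)>0$ for all $t\in[T/4,T]$.

For $t\le T/4$, the last coordinate stays below $\eta Ty_1$ with probability tending to one. The updates then agree with those generated by i.i.d. inputs whose law does not depend on $T$. For those inputs, the ergodic theorem gives

$$-\frac1t\sum_{l\le t}\langle\nabla Z(0),u_l\rangle\longrightarrow\mu-g_0\mathcal U_0(g_0)>0\quad\text{almost surely}.$$

Weight decay changes $Z(\theta_t)$ by only $o(1)\eta t$, uniformly in $t$. Hence $\min_{t\le T/4}Z(\theta_t)\ge-O_{\mathbb P}(\eta)$.

With probability tending to one, the whole trajectory therefore stays in $\{Z\ge-\Delta/2\}$. On this event the runs on $Z$ and $F$ coincide. A fraction at least $p/2-o_{\mathbb P}(1)$ of the iterates has gradient norm at least $g_1$. By (21),

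$$\liminf W_T\ge pg_1^2/2\ge a\min(C^2,\mu M)\ge a\min(C^2,\mathcal E).\qquad∎$$

### B.4 Proof of Proposition 4.2

Take $f=F$ to depend on one coordinate, with $|F'|\le g\le C$. Let $u_t^0=\hat m_t^0h(\hat v_t^0)$ be the update computed from the Gaussian noises alone. We have $|\hat m_t-\hat m_t^0|\le g$ and $|\sqrt{\hat v_t}-\sqrt{\hat v_t^0}|\le g$. By (2),

$$\mathbb E|u_t-u_t^0|\le Kg,\qquad K=h(0)+\sqrt{\nu\Phi}\,h(0)^2.\tag{23}$$

The iterate $\theta_t$ is a combination of the $-u_l$ with nonnegative deterministic weights. These weights sum to at most $\mathcal T=\min(1/\lambda,\sum_{l\le T}\eta_l)$. The same combination of the $-u_l^0$ is symmetrically distributed. Markov's inequality and (23) therefore give $\mathbb P(\theta_t\ge-4Kg\mathcal T)\ge1/4$.

Let $F'=g$ on $[-4Kg\mathcal T,\infty)$. To the left, let $F'$ fall to zero with slope $L$ and then remain zero. Then $F(0)-F_*=4Kg^2\mathcal T+g^2/(2L)$, so the choice $g^2=\min\{C^2,L\Delta,\Delta/(8K\mathcal T)\}$ is admissible. It gives

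$$W_T\ge g^2/4\ge a'\min(1,1/\mathcal T).\tag{24}$$

This proves the first assertion.

For the second, (24) lets us assume that $T\ge4$ and $\lambda\le T^{-1/2}\le\eta\le1$. Put $n=\lfloor\sqrt T\rfloor$. Then

$$\theta_{t+n}-(1-\eta\lambda)^n\theta_t=-\eta\sum_{l=t+1}^{t+n}w_lu_l,\qquad w_l=(1-\eta\lambda)^{t+n-l}\in[\tfrac14,1].$$

Given all the magnitudes $|z_j|$, the sum $\sum_lw_lu_l^0$ is a linear combination of independent signs. For $t<j\le t+n$, the coefficient of the $j$th sign is at least $(1-\beta_1)|z_j|h(\hat v_j^0)/4$.

Each such $j$ satisfies both $|z_j|\ge\sqrt\Phi/4$ and $\hat v_j^0\le20\Phi$ with probability at least $3/4$. So with probability at least $1/2$, at least half of them do. The Paley–Zygmund inequality then gives

$$\mathbb P\Big(\Big|\sum_lw_lu_l^0\Big|\ge2a_2\sqrt n\Big)\ge\frac1{24},$$

where $a_2>0$ depends only on $\beta_1$, $\Phi$ and $h$. If $g\le a_2/(48K\sqrt n)$, then (23) and Markov's inequality show that, with probability at least $1/48$,

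$$|\theta_t|+|\theta_{t+n}|\ge a_2\eta\sqrt n\ge a_2T^{-1/4}/2.$$

Take $F'(\theta)=\max\{-g,\min(L\theta,g)\}$, with $g$ a sufficiently small constant multiple of $T^{-1/4}$. On the event above, $|F'|=g$ at one of the two iterates. Averaging over $t$ gives $W_T\ge g^2/192\ge a'T^{-1/2}$. ∎

## C. Future Work

Three questions remain open here. With momentum and without Assumption 3.4, Theorem 3.6 has the correct power of $1-\beta_2$, but its other factors do not match the lower bound. For $\gamma$ at or below $\Phi\sqrt{1-\beta_2}$, our sharp upper bound is asymptotic in $T$. Finally, as in Chooi et al. (2025), clipping is inactive in our analysis. Active clipping introduces a separate bias, and it would be useful to know how that bias interacts with the floor found here.
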